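# MINIMAX TRANSFORMATION OF OBSERVATIONS IN THE KIEFER-WOLFOWITZ PROCEDURE UNDER HEAVY CONTAMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Y_n^+$ and $Y_n^-$ be vectors of $m$ observations on a function $f$ at $X_n+c_n$ and $X_n-c_n$. We study the Kiefer-Wolfowitz procedure

$$X_{n+1}=X_n-a_nc_n^{-1}T(Y_n^+,Y_n^-),$$

where $T$ is bounded, antisymmetric, and unaffected by a common shift of all the observations. The errors are independent and have a common square integrable density. We know only that some unit interval has probability at least $\alpha$. For smooth $f$ with bounded derivative, and with the best gain constants, the number of observations needed asymptotically is inversely proportional to an efficacy of $T$. We ask for the largest efficacy that one transformation can guarantee.

For $m=1$ and $\alpha\to0$ the answer is asymptotic to

$$3\,\Gamma(2/3)^4\,\Gamma(1/3)^{-2}\,\alpha^{8/3}.$$

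It is attained by an explicit staircase which decreases on the positive half-line. Nondecreasing transformations, including Huber's, guarantee at most $(4+o(1))\alpha^4$.

For all $m$ and $\alpha$ the answer has the order $\alpha^2\min\{1,(m\alpha)^{2/3}\}$. We also find the exact constant when $m\to\infty$ and $m\alpha\to0$. The same orders hold for contaminated normal errors.

## CHAPTER 1

## INTRODUCTION AND SUMMARY

Abdelhamid (1971) studied the procedure

$$X_{n+1}=X_n-a_nc_n^{-1}h(Y_n),\qquad n=1,2,\dots,\tag{1.1}$$

in which the error in $Y_n$ has a symmetric density $g$. He showed that the best transformation is $h=-g'/g$, and that its efficacy is the Fisher information $I(g)$; see also Anbar (1973). The choice $h=\operatorname{sign}$ is procedure (F) of Fabian (1960). Abdelhamid also found that averaging $m$ transformed observations at each stage brings no asymptotic gain.

His results read the same in the Robbins-Monro (RM) situation and in the Kiefer-Wolfowitz (KW) situation. In the latter, he justified the symmetry of $g$ by noting that the error is the difference of two independent errors with a common density $p$.

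This gives more than symmetry: the Fourier transform of $g$ is $|\hat p|^2\ge0$. For instance, the density in his Example 5.15, which is the least favorable density of Huber (1964), cannot occur. A positive definite function which is twice differentiable at $0$ has a continuous second derivative everywhere, and Huber's density does not. We are thus led to ask: **which transformation best protects the KW procedure against gross errors, and does the number of observations per stage then matter?**

Minimax transformations for the RM situation were obtained by Martin and Masreliez (1975), Price and VandeLinde (1979), and Poljak and Tsypkin (1980). They follow Huber in minimizing the Fisher information over a convex class. When only a small fraction $\alpha$ of the observations is good, the efficacy has order $\alpha^2$. This is also the order in the recent work on regression with oblivious outliers (Pesme and Flammarion (2020); d'Orsi, Novikov and Steurer (2021)).

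A difference is good with probability $\alpha^2$. If only this fact is retained, the convex theory supplies a nondecreasing transformation and a guarantee of order $\alpha^4$. We shall show that the correct order is $\alpha^{8/3}$.

To be specific, let $\mathcal P_\alpha$ consist of the square integrable densities giving probability at least $\alpha$ to some unit interval. Let $J_m(\mathcal P_\alpha)$ be the largest efficacy, per pair of observations, guaranteed on $\mathcal P_\alpha$ by one bounded, antisymmetric, shift invariant transformation of $m$ pairs. Put

$$K=\frac{\Gamma(1/3)}{\Gamma(2/3)^2},\qquad C_0=3K^{-2}=1.405\dots$$

We prove (Theorem 5.1) that, as $\alpha\to0$,

$$J_1(\mathcal P_\alpha)\sim\inf_{p\in\mathcal P_\alpha}I(g)\sim C_0\,\alpha^{8/3}.\tag{1.2}$$

An asymptotically minimax transformation is

$$h_\alpha(y)=\Big[\frac{\Gamma(j+2/3)}{\Gamma(1/3)\,\Gamma(j+4/3)}+\frac{\alpha^{2/3}}2\Big]\operatorname{sign}(y),\qquad j<|y|<j+1,\quad j=0,1,\dots\tag{1.3}$$

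Among nondecreasing transformations, procedure (F) is asymptotically the best, and it guarantees only $4\alpha^4$ (Theorem 6.1).

The exponent has an informal explanation. The good pairs give $g$ a peak of height about $\alpha^2$. Since $\hat g\ge0$, it does not pay to fill in the sides of this peak, as is done in Huber's density. It is better to bury the peak under a broad background of height $b$. The peak then carries information of order $\alpha^4/b$, while the background carries at least $4b^2$. These balance when $b$ has order $\alpha^{4/3}$.

For general $m$ we prove (Theorem 5.2) that

$$J_m(\mathcal P_\alpha)\asymp\alpha^2\min\{1,(m\alpha)^{2/3}\},\tag{1.4}$$

with absolute constants. Thus the RM order is recovered exactly when a stage contains at least of the order of $1/\alpha$ observations. As $m\alpha\to0$, our upper and lower bounds differ by the factor $(1+1/(2m))^{1/3}$. Contaminated normal errors are treated in Theorems 5.2 and 5.3.

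As in Abdelhamid's work, efficacy refers to optimally chosen gain constants. Theorem 5.4 shows that, with (1.3), constants not depending on $p$ lose at most a factor $28/27+o(1)$ in the maximal limiting mean square error.

Several tools are borrowed. Bounding a concentration function by a Fourier integral goes back to Esseen (1966). Positive definite kernels of differences of residuals appear in the error entropy criterion of Erdogmus and Principe (2002). The computation in Lemma 4.4 adapts the second moment method for mixtures (cf. Ingster and Suslina (2003)). Narrow components hidden under wide ones were used in one-sample lower bounds by Liang and Yuan (2020).

Redescending minimax scores occur in Collins (1976), where they are required to vanish outside an interval. Compton and Valiant (2025) and Wang and Gao (2026) exploit sharp features of a density when a whole sample shares one location. To our knowledge, (1.2) and (1.4) are new even as to order of magnitude.

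## CHAPTER 2

## CONVERGENCE AND EFFICACY OF THE PROCEDURES

### 2.1 Basic Assumptions and Notations:

At stage $n$ we observe

$$Y^\pm_{n,i}=f(X_n\pm c_n)+\varepsilon^\pm_{n,i},\qquad i=1,\dots,m.$$

The starting point $X_1$ is a constant. All errors are independent, with a square integrable density $p$.

We write $\check p(x)=p(-x)$ and $\hat p(t)=\int e^{itx}p(x)dx$, and $\|\cdot\|$ denotes the $L^2(R)$ norm. The difference $V$ of two errors has the continuous density $g=p*\check p$. Its transform $|\hat p|^2$ is integrable, and

$$g\le g(0)=\|p\|^2.$$

We put $I(g)=\int g'^2/g$, with the value $\infty$ if $g$ is not absolutely continuous.

Let $Q(p)=\sup_x\int_x^{x+1}p$, and let $\varphi$ be the standard normal density. For $0<\alpha\le1$ we consider two classes of square integrable densities,

$$\mathcal P_\alpha=\{p:Q(p)\ge\alpha\},\qquad\mathcal N_\alpha=\{p:p\ge\alpha\varphi\}.$$

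The second is the contaminated normal class, and $\mathcal N_\alpha\subset\mathcal P_{\alpha/3}$. Neither symmetry nor moments are assumed.

The letter $C$ denotes constants which may change from line to line. In a limit $m\alpha\to0$, the number $m$ may be fixed or may grow.

### 2.2 Definition:

A *transformation* is a bounded Borel function $T$ on $R^m\times R^m$ such that

$$T(y,x)=-T(x,y),\qquad T(x+t,y+t)=T(x,y)\quad(t\in R),$$

where $t$ is added to every coordinate. For $m=1$ this means $T(x,y)=h(x-y)$ with $h$ odd.

With $\varepsilon^\pm$ the error vectors of one stage, let

$$\Psi(t)=E\,T(\varepsilon^++t,\varepsilon^-),\qquad H=\Psi'(0),\qquad S^2=E\,T^2(\varepsilon^+,\varepsilon^-).$$

The *efficacy* is $J(T,p)=H^2/(mS^2)$ if $H$ exists and is positive, and $0$ otherwise. For a class $\mathcal P$ put

$$J_m(\mathcal P)=\sup_T\inf_{p\in\mathcal P}J(T,p).$$

Our upper bounds will use only densities at which $H$ exists.

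Suppose $p$ is absolutely continuous with $p'$ integrable. Let $P=p^{\otimes2m}$ and $\partial=\sum\sigma_i\,\partial/\partial x_i$, where $\sigma_i=\frac12$ for $i\le m$ and $\sigma_i=-\frac12$ for $i>m$. Shift invariance gives

$$H=-\int T\,\partial P.\tag{2.2.1}$$

Similarly $H=-\int hg'$ when $m=1$ and $I(g)<\infty$. The Schwarz inequality yields

$$J(T,p)\le\tfrac12I(p),\qquad\text{and}\qquad J(h,p)\le I(g)\ \text{ if }m=1.\tag{2.2.2}$$

### 2.3 Theorem:

*Let $f'$ be bounded and continuous, with $(x-\theta)f'(x)>0$ for $x\ne\theta$. Let $f'''$ be continuous near $\theta$, and let $f''(\theta)=M>0$. Let $T$ be a transformation with $H>0$, and let*

$$X_{n+1}=X_n-a_nc_n^{-1}T(Y_n^+,Y_n^-),\qquad a_n=a/n,\quad c_n=cn^{-1/6},\quad a>(6MH)^{-1},\quad c>0.$$

*Then $X_n\to\theta$ a.s., and $n^{1/3}(X_n-\theta)$ converges in law to a normal random variable $\xi$ with*

$$E\xi=-\frac{ac^2Hf'''(\theta)}{6aMH-1},\qquad\operatorname{Var}\xi=\frac{3a^2S^2}{2c^2(6aMH-1)}.\tag{2.3.1}$$

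**Proof:**

Put $U_n=X_n-\theta$ and $M_n=f(X_n+c_n)-f(X_n-c_n)$. Since $|M_n|\le Cc_n$, we have $\Psi(M_n)=H_nM_n$ with $H_n\to H$ uniformly. Also $U_nM_n\ge0$ if $|U_n|\ge c_n$, and $|U_nM_n|\le Cc_n^2$ otherwise. For large $n$, the conditional expectation of $U_{n+1}^2$ given the past is therefore at most

$$U_n^2-Ha_nc_n^{-1}(U_nM_n)^++C(a_nc_n+a_n^2c_n^{-2}).$$

The last term is summable. By the supermartingale convergence theorem, $U_n^2$ converges and $\sum a_nc_n^{-1}(U_nM_n)^+<\infty$ a.s. A positive limit would keep $c_n^{-1}U_nM_n$ bounded away from $0$ for large $n$, contradicting $\sum a_n=\infty$. Hence $U_n\to0$.

Taylor's formula now gives $M_n/c_n=2(M+o(1))U_n+\frac13c_n^2(f'''(\theta)+o(1))$. Thus

$$U_{n+1}=(1-\lambda_n/n)U_n+n^{-5/6}W_n+n^{-4/3}B_n,$$

where $\lambda_n,B_n$ depend only on the past, $\lambda_n\to\lambda=2aMH>\frac13$, and $B_n\to B=-\frac13ac^2Hf'''(\theta)$. The $W_n$ are bounded martingale differences. Their conditional variances tend to $\sigma^2=a^2S^2/c^2$, because translation is continuous in $L^1$.

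Under these conditions the theorem of Fabian (1968) states that $n^{1/3}U_n$ is asymptotically normal with mean $B/(\lambda-\frac13)$ and variance $\sigma^2/(2\lambda-\frac23)$. This is (2.3.1). Q.E.D.

### 2.4 The choice of $(a,c)$:

Let $f'''(\theta)\ne0$ and $S>0$. As in Abdelhamid (1971, §4.7), $E\xi^2$ is minimized by

$$a=\frac1{2MH},\qquad c^6=\frac{3S^2}{2H^2f'''(\theta)^2}.\tag{2.4.1}$$

The variance is then two thirds of $E\xi^2$. After $N=nm$ pairs of observations, the limit law of $N^{1/3}(X_n-\theta)$ has second moment

$$\frac3{16M^2}\Big[\frac{3|f'''(\theta)|}{2J(T,p)}\Big]^{2/3}.\tag{2.4.2}$$

In this sense the number of observations needed is proportional to $1/J$.

### 2.5 Remark:

Abdelhamid's sufficient conditions for convergence (his Lemma 2.9) require a nondecreasing $h$ or a unimodal $g$. We shall have neither, and $\Psi$ may have zeros away from the origin. They do no harm in Theorem 2.3, because $\Psi$ is evaluated only at points of size $O(c_n)$.

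## CHAPTER 3

## STAIRCASE TRANSFORMATIONS

### 3.1 Definition:

Let $s(t)=|2\sin(t/2)|$. For a $2\pi$-periodic function $F$, write $[F]=\frac1{2\pi}\int_{-\pi}^\pi F$. A beta integral gives $[s^{-2/3}]=K$. The identity $\sum_js^2(t)/(t+2\pi j)^2=1$ gives, for periodic $F\ge0$,

$$\frac1{2\pi}\int_RF(t)\,\frac{s^2(t)}{t^2}\,dt=[F].\tag{3.1.1}$$

Put $\omega_0=s^{2/3}$, and $\omega_\tau=\min\{s^{2/3},s^2/\tau\}$ for $0<\tau\le1$. Define the odd step function

$$k_\tau(y)=\frac1{2\pi}\int_{-\pi}^\pi\omega_\tau(t)\,\frac{\sin(j+\frac12)t}{2\sin(t/2)}\,dt,\qquad j<y<j+1,\quad j\in Z,$$

taking the mean of the one-sided limits at the integers.

The jump of $k_\tau$ at $j$ is $[\omega_\tau\cos jt]$. These Fourier coefficients are absolutely summable by Bernstein's theorem, since $\omega_\tau$ is Hölder continuous of order $2/3$. So $k_\tau$ has bounded variation, and

$$\int e^{ity}\,dk_\tau(y)=\omega_\tau(t).\tag{3.1.2}$$

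Parseval's identity for the basis $e^{i(j+1/2)t}$ on $[-\pi,\pi]$, together with dominated convergence, gives

$$\|k_\tau\|^2=[\omega_\tau^2/s^2]\le K,\qquad\|k_\tau-k_0\|\to0\ \text{ as }\tau\to0.\tag{3.1.3}$$

For $j\ge0$, formula 3.631.1 of Gradshteyn and Ryzhik (2007) and the reflection formula give

$$k_0(j+\tfrac12)=\frac1\pi\int_0^\pi(2\sin x)^{-1/3}\sin(2j+1)x\,dx=\frac{\Gamma(j+2/3)}{\Gamma(1/3)\Gamma(j+4/3)}.$$

Thus (1.3) is $h_\alpha=k_0+\frac12\alpha^{2/3}\operatorname{sign}$.

### 3.2 Lemma:

*Let $b=\|p\|^2$ and $\Delta=\frac1{2\pi}\int_R\omega_\tau|\hat p|^2$. For bounded odd $h$ put $\zeta(h)=\int(h*p)^2p$.*

*(i) If $h=k_\tau+\kappa\operatorname{sign}$, the derivative of $E\,h(V+t)$ at $t=0$ is $\Delta+2\kappa b$.*

*(ii) For every $\delta>0$, $\ Q(p)^2\le\big(K+\frac12\sqrt{\tau/\delta}\,\big)(\Delta+\delta b)$.*

*(iii) If $\tau>0$, then $\zeta(k_\tau)\le4Q(p)\Delta/\tau$.*

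**Proof:**

Since $g$ is bounded and continuous and $h$ has bounded variation, the derivative in (i) is $\int g\,dh$. Fourier inversion and (3.1.2) give its value.

The indicator of a unit interval has a transform of modulus $s/|t|$. Hence $Q(p)\le\frac1{2\pi}\int|\hat p|\,s/|t|$. By the Schwarz inequality and (3.1.1),

$$Q(p)^2\le(\Delta+\delta b)\,[(\omega_\tau+\delta)^{-1}].$$

Now $(\omega_\tau+\delta)^{-1}\le s^{-2/3}+\tau(s^2+\tau\delta)^{-1}$, and $[(s^2+x)^{-1}]=(x^2+4x)^{-1/2}$ for $x>0$. This proves (ii).

Let $F=k_\tau*p$, so that $|\hat F|=\omega_\tau|\hat p|/|t|$. From $\omega_\tau\le t^2/\tau$ and $\omega_\tau\le2$ we get $\|F\|^2\le\Delta/\tau$ and $\|F'\|^2\le2\Delta$. On each unit interval, the supremum of $F^2$ is at most the integral of $2F^2+F'^2$. Summing over the intervals $[j,j+1]$,

$$\int F^2p\le Q(p)\,(2\|F\|^2+\|F'\|^2),$$

which proves (iii). Q.E.D.

### 3.3 Theorem:

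*Let $\mu=(2m+1)/3$ and $\kappa=\frac12(\alpha^2/\mu)^{1/3}$. Take $\tau=0$ if $m=1$, and $\tau=\alpha$ if $m\ge2$. Put*

$$T(x,y)=m^{-2}\sum_{i,j}h(x_i-y_j),\qquad h=k_\tau+\kappa\operatorname{sign}.\tag{3.3.1}$$

*Then, as $m\alpha\to0$,*

$$\inf_{p\in\mathcal P_\alpha}J(T,p)\ge(1-o(1))\,C_0\Big(\frac{3m}{2m+1}\Big)^{1/3}m^{2/3}\alpha^{8/3}.$$

**Proof:**

All estimates below are uniform in $p\in\mathcal P_\alpha$. Put

$$b_*=\frac{2\mu\kappa^2}K,\qquad H_*=\frac{3\alpha^2}{2K},\qquad m^2S_*^2=3\mu\kappa^2,\qquad v=\frac b{b_*}.$$

Then $H_*^2/(mS_*^2)=C_0\,m\mu^{-1/3}\alpha^{8/3}$ is the asserted bound. Note that $b_*\to0$ and $\alpha/\kappa\to0$.

Apply Lemma 3.2(ii) with $\delta=\sqrt{\alpha\kappa}$, so that $\tau/\delta\to0$ and $\delta/\kappa\to0$. By part (i),

$$H=(\Delta+\delta b)+(2\kappa-\delta)b\ge(1-o(1))\big(Q(p)^2/K+2\kappa b\big).\tag{3.3.2}$$

Since $Q(p)\ge\alpha$ and $2\kappa b_*=H_*/3$, this implies

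$$H/H_*\ge(1-o(1))(2+v)/3.\tag{3.3.3}$$

Counting the terms of (3.3.1) which share an observation, we find

$$m^2S^2=Eh^2(V)+2(m-1)\zeta(h).\tag{3.3.4}$$

By (3.1.3) and $g\le b$,

$$Eh^2(V)\le Kb+\kappa^2+2\kappa E|k_\tau(V)|.$$

We show that the last term is $o(b+\kappa^2)$. If $b>\sqrt{b_*}$, then $\kappa^2=o(b)$, and the bound $E|k_\tau(V)|\le\sqrt{Kb}$ suffices. If $b\le\sqrt{b_*}$, put $L=b_*^{-1/4}$. The Schwarz inequality and (3.1.3) give

$$E|k_\tau(V)|\le b\sqrt{2LK}+\Big(b\int_{|y|>L}k_\tau^2\Big)^{1/2}=o(\sqrt b),$$

which again suffices.

The second term of (3.3.4) occurs only for $m\ge2$, when $\tau=\alpha$. Lemma 3.2(iii) and (3.3.2) then give

$$\zeta(k_\alpha)\le4\,(Q(p)/\alpha)^2\Delta\le CH^2/\alpha^2\le C\alpha^2(H/H_*)^2.$$

Moreover $\zeta(\operatorname{sign})=\frac13$. With $\eta=(m\alpha)^{1/3}$ we therefore have

$$\zeta(h)\le(1+\eta)\kappa^2/3+(1+\eta^{-1})\zeta(k_\alpha).$$

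Now $Kb+\mu\kappa^2=m^2S_*^2(2v+1)/3$ and $m\alpha^2=O(\eta^2m^2S_*^2)$. Substituting in (3.3.4),

$$S^2/S_*^2\le(1+o(1))(2v+1)/3+o(1)(H/H_*)^2,\tag{3.3.5}$$

where the last term is absent if $m=1$.

Finally $(2+v)^2-3(2v+1)=(v-1)^2\ge0$. So (3.3.3) and (3.3.5) imply $S^2/H^2\le(1+o(1))S_*^2/H_*^2$. Q.E.D.

### 3.4 Remark:

For $m=1$ the proof uses only two properties of $k_0$. Let $K'>0$, and let $k$ be a fixed bounded odd function with $\|k\|^2\le K'$. Suppose the derivative of $E\,k(V+t)$ at $0$ is at least $\alpha^2/K'$ throughout a class of densities. The same proof shows that $k+\frac12\alpha^{2/3}\operatorname{sign}$ has efficacy at least $(3-o(1))K'^{-2}\alpha^{8/3}$ on that class.

## CHAPTER 4

## UNFAVORABLE ERROR DISTRIBUTIONS

### 4.1 Definition:

A *profile* is a continuously differentiable function $u\ge0$, not identically zero, with $u(x)+|u'(x)|\le Ce^{-|x|}$ for some $C$. For a profile put $\rho=u*\check u$ and

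$$A(u)=\int\rho'^2=-\int\rho\rho''=\frac1{2\pi}\int t^2|\hat u(t)|^4dt.$$

We use the last expression for step functions as well. Throughout this chapter $\beta=\alpha\int u$, and constants may depend on $u$.

### 4.2 Lemma:

*For every $\eta>0$ there is a profile with $\int_0^1u\ge1$ and $A(u)\le K^{-3}+\eta$.*

**Proof:**

For $0<r<1$ let

$$F_r(t)=|1-re^{it}|^{-2/3}=\sum_jd_je^{ijt}.$$

The $d_j$ are nonnegative and summable, since $(1-z)^{-1/3}$ has nonnegative Taylor coefficients. Let $u=d_j/d_0$ on $(j,j+1)$. Then $\int_0^1u=1$ and $|\hat u|=F_r\,s/(d_0|t|)$. By (3.1.1),

$$A(u)=[s^2F_r^4]\,/\,[F_r]^4.$$

Since $|1-re^{it}|^2\ge rs^2$, dominated convergence shows that both brackets tend to $[s^{-2/3}]=K$ as $r\uparrow1$. So $A(u)\to K^{-3}$.

Fix $r$ near $1$, and keep only a large finite number of the $d_j$. This changes $A(u)$ arbitrarily little, because the series converges uniformly. Next convolve with a narrow smooth density of compact support. This does not increase $A(u)$, and changes $\int_0^1u$ arbitrarily little. Dividing by the latter integral gives the required profile. Q.E.D.

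### 4.3 Lemma:

*Let $u$ be a profile. As $\alpha\to0$, there are bounded densities $p\ge\alpha u$ with*

$$I(p*\check p)\le(3+o(1))\,A(u)^{2/3}\alpha^{8/3}.$$

**Proof:**

Put $b=\frac12(A(u)\alpha^4)^{1/3}$. Let $q$ be the exponential density with rate $2b$, and let $p=\alpha u+(1-\beta)q$. With $\ell(y)=be^{-2b|y|}$ and $w=q*\check u$,

$$g=(1-\beta)^2\ell+\alpha^2\rho+\alpha(1-\beta)(w+\check w).$$

Write $\|F\|_\ell^2=\int F^2/\ell$. Then $I(g)\le(1-\beta)^{-2}\|g'\|_\ell^2$.

We have $\|\ell'\|_\ell^2=4b^2$. By dominated convergence, $\|\alpha^2\rho'\|_\ell^2\sim A(u)\alpha^4/b$. The inner product of these two functions is $O(\alpha^2b)=o(b^2)$.

Further, $w\le C\ell$ and $w'=2b(\check u-w)$. Hence $\|\alpha w'\|_\ell=O(\alpha\sqrt b)=o(b)$, and likewise for $\check w$. It follows that

$$I(g)\le(1+o(1))\big(4b^2+A(u)\alpha^4/b\big),$$

which is the assertion. Q.E.D.

### 4.4 Lemma:

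*Let $u$ be a profile. As $m\alpha\to0$, for every transformation $T$ there is a bounded density $p\ge\alpha u$ with*

$$J(T,p)\le(3+o(1))\,(3/2)^{1/3}\big(mA(u)\alpha^4\big)^{2/3}.$$

*The term $o(1)$ does not depend on $T$.*

**Proof:**

We place the profile at a random point of a logistic background. Let $q_1$ be the logistic density scaled so that $\int q_1^2=1$. Then $I(q_1)=12$, and the first two derivatives of $\log q_1$ are bounded.

Fix a smooth density $\nu_1$ of compact support, and put $\gamma=\int\nu_1^2/q_1^2$. By cutting off $q_1^2$, we can make $\gamma$ as close to $1$ as we wish. Define

$$b=\big(\gamma mA(u)\alpha^4/12\big)^{1/3},\qquad q(x)=bq_1(bx),\qquad\nu(z)=b\nu_1(bz),$$

$$u_z=u(\cdot-z),\qquad p_z=(1-\beta)q+\alpha u_z.$$

Note that $b\to0$ and $m\alpha^2/b\to0$. Let $P_z=p_z^{\otimes2m}$, $\Pi=q^{\otimes2m}$, and

$$\chi^2=\int\Big(\int\partial P_z\,\nu(z)dz\Big)^2\Big/\,\Pi .$$

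Denote by $H_z,S_z$ the values of $H,S$ at $p_z$. By (2.2.1),

$$\int H_z\,\nu(z)dz\le\chi\Big(\int T^2\Pi\Big)^{1/2},$$

so some $H_z$ is at most the right side. On the other hand $S_z^2\ge(1-\beta)^{2m}\int T^2\Pi$ for every $z$. Hence, for some $z$,

$$J(T,p_z)\le(1+o(1))\,\chi^2/m.\tag{4.4.1}$$

Translating $p_z$ does not change $J$. It therefore remains to evaluate $\chi^2$.

Let $z,z'$ be independent with density $\nu$, and write $\langle F,G\rangle=\int FG/q$. Put

$$R=\langle p_z,p_{z'}\rangle,\quad B=\langle p_z',p_{z'}\rangle,\quad\tilde B=\langle p_z,p_{z'}'\rangle,\quad D=\langle p_z',p_{z'}'\rangle.$$

Since $\sum\sigma_i^2=m/2=-\sum_{i\ne j}\sigma_i\sigma_j$, expanding the square gives

$$2\chi^2/m=E\big(DR^{2m-1}-B\tilde BR^{2m-2}\big).\tag{4.4.2}$$

Let $r_{ij}=\langle u_z^{(i)},u_{z'}^{(j)}\rangle$ for $i,j\in\{0,1\}$. Using $(\log q)'=O(b)$ and $(\log q)''=O(b^2)$, with an integration by parts for $D$, we get

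$$R=1-\beta^2+\alpha^2r_{00},\qquad D=(12+o(1))b^2+\alpha^2r_{11},$$

$$B=O(\alpha b)+\alpha^2r_{10},\qquad\tilde B=O(\alpha b)+\alpha^2r_{01}.$$

Put $d=z-z'$. We have $|q(z)/q(z+x)-1|\le e^{Cb|x|}-1$. Consequently, with an error $O(be^{-|d|/2})$ in each coordinate,

$$q(z)\,(r_{00},r_{01},r_{10},r_{11})=\big(\rho(d),\rho'(d),-\rho'(d),-\rho''(d)\big).$$

On the support of $\nu$ we have $q\asymp b$, so $|r_{ij}|\le Cb^{-1}e^{-|d|/2}$. Since $\nu\le Cb$, it follows that $E|r_{ij}|=O(1)$ and $E|r_{ij}r_{i'j'}|=O(1/b)$. Change variables to $(bz,d)$ and use dominated convergence. This gives

$$b\,E(r_{11}r_{00})\to\gamma A(u),\qquad-b\,E(r_{10}r_{01})\to\gamma A(u).\tag{4.4.3}$$

Also $|\nu'|\le Cbq$ and $q*u\le Cq$, whence

$$E\,r_{11}=\int(\nu'*u)^2/q=O(b^2).\tag{4.4.4}$$

Because $m\alpha^2/b\to0$, the powers $R^{2m-1}$ and $R^{2m-2}$ tend to $1$ uniformly. By the mean value theorem,

$$R^{2m-1}=(1-\beta^2)^{2m-1}+(1+o(1))(2m-1)\alpha^2r_{00},$$

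again uniformly. Use this expansion in the term of $DR^{2m-1}$ containing $r_{11}$. From (4.4.3) and (4.4.4),

$$E(DR^{2m-1})=(12+o(1))b^2+(1+o(1))(2m-1)\gamma A(u)\alpha^4/b,$$

$$-E(B\tilde BR^{2m-2})=(1+o(1))\gamma A(u)\alpha^4/b+O(\alpha^2b^2+\alpha^3b).$$

The last remainder is $o(b^2)$. Thus (4.4.2) becomes

$$\chi^2/m\sim6b^2+\gamma mA(u)\alpha^4/b=3(3/2)^{1/3}\big(\gamma mA(u)\alpha^4\big)^{2/3}.$$

Since $\gamma$ may be taken arbitrarily close to $1$, (4.4.1) completes the proof. Q.E.D.

## CHAPTER 5

## MINIMAX TRANSFORMATIONS

### 5.1 Theorem: (one pair at each stage)

*As $\alpha\to0$, with $h_\alpha$ given by (1.3),*

$$\inf_{p\in\mathcal P_\alpha}J(h_\alpha,p)\sim J_1(\mathcal P_\alpha)\sim\inf_{p\in\mathcal P_\alpha}I(p*\check p)\sim C_0\,\alpha^{8/3}.$$

**Proof:**

By (2.2.2), the first three quantities are in nondecreasing order. The first is at least $(C_0-o(1))\alpha^{8/3}$ by Theorem 3.3. The third is at most $(C_0+o(1))\alpha^{8/3}$ by Lemmas 4.2 and 4.3. Q.E.D.

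Thus an experimenter who is told $p$, and uses Abdelhamid's optimal transformation, has asymptotically no better guarantee than one who always uses (1.3).

### 5.2 Theorem: ($m$ pairs at each stage)

*(i) As $m\alpha\to0$,*

$$\Big(1+\frac1{2m}\Big)^{-1/3}-o(1)\ \le\ \frac{J_m(\mathcal P_\alpha)}{(3/2)^{1/3}C_0\,m^{2/3}\alpha^{8/3}}\ \le\ 1+o(1).$$

*In particular, (3.3.1) is asymptotically minimax if also $m\to\infty$.*

*(ii) For all $m\ge1$ and $0<\alpha\le1$, both $J_m(\mathcal P_\alpha)$ and $J_m(\mathcal N_\alpha)$ lie between two positive absolute multiples of $\alpha^2\min\{1,(m\alpha)^{2/3}\}$.*

**Proof:**

Part (i) combines Theorem 3.3 with Lemmas 4.2 and 4.4.

For (ii), it is enough to prove the lower bound for $\mathcal P_\alpha$, since $\mathcal N_\alpha\subset\mathcal P_{\alpha/3}$. By (i), and by Lemma 4.4 with $u=\varphi$, there is an absolute $\eta_0>0$ such that all the required bounds hold for $m\alpha\le\eta_0$. Suppose now that $m\alpha>\eta_0$.

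The density $2\alpha\cos^2(\pi\alpha x)$ on $|x|\le1/(2\alpha)$ belongs to $\mathcal P_\alpha$ and has information $4\pi^2\alpha^2$. The density $\alpha\varphi(\alpha x)$ belongs to $\mathcal N_\alpha$ and has information $\alpha^2$. The upper bounds follow from (2.2.2).

If $\alpha>\eta_0$, average the signs of $m$ disjoint differences. The efficacy is $4\|p\|^4\ge4\alpha^4\ge4\eta_0^2\alpha^2$.

If $\alpha\le\eta_0$, put $m_0=\lfloor\eta_0/\alpha\rfloor$, and average a transformation of $m_0$ pairs over $\lfloor m/m_0\rfloor$ disjoint groups. At least half the observations are used, so $J_m\ge\frac12J_{m_0}$. Since $\eta_0/2\le m_0\alpha\le\eta_0$, this is at least an absolute multiple of $\alpha^2$. Q.E.D.

### 5.3 Theorem: (contaminated normal errors)

*Let $A_\varphi=\inf\{A(u):u\text{ a profile},\ u\ge\varphi\}$. Then $A_\varphi>0$ and, as $\alpha\to0$,*

$$J_1(\mathcal N_\alpha)\sim\inf_{p\in\mathcal N_\alpha}I(p*\check p)\sim3A_\varphi^{2/3}\alpha^{8/3}.$$

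**Proof:**

The upper bounds follow from Lemma 4.3 and (2.2.2). Together with Theorem 5.2(ii), they show that $A_\varphi>0$.

In $L^2(dt/2\pi)$ consider the functions $w$ such that $w\ge|t||\hat u|^2$ for some profile $u\ge\varphi$. They form a convex set, since $|\hat u(t)|^2$ is convex in $u$. Let $w_*$ be the element of least norm in its closure. It is even and nonnegative, and its squared norm is $A_\varphi$. By the projection theorem,

$$\frac1{2\pi}\int w_*|t||\hat u|^2\ge A_\varphi\qquad\text{for every profile }u\ge\varphi.\tag{5.3.1}$$

Fix $\eta>0$. Put $K'=((1+\eta)^2/A_\varphi)^{1/3}$, $\lambda=(K'/A_\varphi)^{1/2}$, and

$$k(y)=\frac\lambda{2\pi}\int w_*(t)\,e^{-\eta t^2}\sin(|t|y)\,dt.$$

Then $k$ is odd, $k$ and $k'$ are bounded and continuous, and $\|k\|^2\le K'$.

Let $p\in\mathcal N_\alpha$, and suppose first that $p-\alpha\varphi$ has compact support. If $\varphi_\eta$ is the centered normal density of variance $\eta$, then $u=\sqrt{1+\eta}\,\alpha^{-1}p*\varphi_\eta$ is a profile, and $u\ge\varphi$. By (5.3.1),

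$$E\,k'(V)=\frac\lambda{2\pi}\int w_*|t|\,e^{-\eta t^2}|\hat p|^2\ge\frac{\lambda A_\varphi\alpha^2}{1+\eta}=\frac{\alpha^2}{K'}.$$

Approximation in $L^1$ extends this to every $p\in\mathcal N_\alpha$. Apply Remark 3.4, and then let $\eta\downarrow0$. Q.E.D.

### 5.4 Theorem: (constants not depending on the error density)

*Let $m=1$, and let $f$ be as in Theorem 2.3, with $f'''(\theta)\ne0$. Use $h_\alpha$, and choose $(a,c)$ by (2.4.1) with $H$ and $S^2$ replaced by $H_*=3\alpha^2/(2K)$ and $S_*^2=\frac34\alpha^{4/3}$. For all small $\alpha$, Theorem 2.3 applies to every $p\in\mathcal P_\alpha$, and*

$$\sup_{p\in\mathcal P_\alpha}E\xi^2\le\Big(\frac{28}{27}+o(1)\Big)R_\alpha,$$

*where $R_\alpha$ is the value of (2.4.2) at $J=J_1(\mathcal P_\alpha)$.*

**Proof:**

Put $x=H/H_*$. By (3.3.3), $6aMH=3x\ge2-o(1)$, so Theorem 2.3 applies. By (2.3.1) and Theorem 5.1,

$$\frac{E\xi^2}{R_\alpha}=(1+o(1))\Big\{\frac23\cdot\frac{2S^2/S_*^2}{3x-1}+\frac13\Big(\frac{2x}{3x-1}\Big)^2\Big\}.$$

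The expression in braces decreases in $x$. Insert (3.3.3) and (3.3.5), and write $r=(v-1)/(3v+3)$. Uniformly in $p$, the ratio is at most

$$(1+o(1))\big\{\tfrac23(1+r)+\tfrac13(1-r)^2\big\}=(1+o(1))(1+r^2/3).$$

Since $|r|\le\frac13$, the result follows. Q.E.D.

## CHAPTER 6

## COMPARISON WITH NONDECREASING TRANSFORMATIONS

### 6.1 Theorem:

*Let $m=1$ and $0<\alpha<1$. Procedure (F) has efficacy at least $4\alpha^4$ on $\mathcal P_\alpha$, and every bounded odd nondecreasing $h$ satisfies*

$$\inf_{p\in\mathcal P_\alpha}J(h,p)\le\frac{4\alpha^4}{1-\alpha^2}.$$

*Both statements hold for $\mathcal N_\alpha$ with the factor $4$ replaced by $1/\pi$.*

**Proof:**

Let $u$ be the uniform density on $[0,1]$ in the first case, and $\varphi$ in the second. Then $4\|u\|^4$ equals $4$ and $1/\pi$ respectively. Every $p$ in the class has $\|p\|\ge\alpha\|u\|$, and $J(\operatorname{sign},p)=4\|p\|^4$. This proves the statements on procedure (F).

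Now let $h$ be nondecreasing. We may assume $h(\infty)=1$. Take $p=\alpha u+(1-\alpha)q_L$, with $q_L$ uniform on $[0,L]$, and let $L\to\infty$. Then

$$H=\int g\,dh\le2\|p\|^2\to2\alpha^2\|u\|^2.$$

With probability $1-\alpha^2$, at least one of the two errors comes from $q_L$. Given this event, $|V|\to\infty$ in probability. Hence $\liminf S^2\ge1-\alpha^2$. Q.E.D.

### 6.2 Remark:

A staircase is already superior for moderate $\alpha$. Take $h=k_0+\kappa\operatorname{sign}$ with $\kappa=(\alpha/4)^{2/3}$, and put $x=\sqrt K\,\|p\|/\kappa$. Lemma 3.2, with $\delta\downarrow0$, and (3.1.3) give

$$H\ge2\kappa^3(8+x^2)/K,\qquad S\le\kappa(1+x).$$

Since $8+x^2\ge4(1+x)$, we obtain, for every $\alpha$ and every $p\in\mathcal P_\alpha$,

$$I(p*\check p)\ge J(h,p)\ge4^{1/3}K^{-2}\alpha^{8/3}>0.74\,\alpha^{8/3}.$$

For $\alpha\le\frac14$ this exceeds the upper bound in Theorem 6.1.

### 6.3 Summary of the guarantees:

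**TABLE I**

| Transformations allowed | Best guaranteed efficacy on $\mathcal P_\alpha$, as $\alpha\to0$ | Attained by |
|---|---|---|
| Nondecreasing, $m=1$ | $\sim4\alpha^4$ | procedure (F) |
| All, $m=1$ | $\sim C_0\alpha^{8/3}$ | (1.3) |
| All, $m\to\infty$, $m\alpha\to0$ | $\sim(3/2)^{1/3}C_0m^{2/3}\alpha^{8/3}$ | (3.3.1) |
| All, $m\ge1/\alpha$ | of order $\alpha^2$ | (3.3.1) in groups |

Averaging $h$ over $m$ disjoint differences leaves $J$ unchanged, as Abdelhamid observed. The gain in the last two rows comes from also using the differences between observations belonging to different pairs.

### 6.4 Remark:

For fixed $m\ge2$ we have determined the constant only within the factor $(1+1/(2m))^{1/3}<1.08$. When $m\alpha$ stays away from $0$, we have determined only the order. The limit $n\to\infty$ is always taken first, for each $p$. Procedures which estimate $p$ or the level $f(\theta)$ from earlier stages lie outside Definition 2.2.
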